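# Cheap optimal density control of planar robotic swarms follows a hyperbolic metric outside the target

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the static optimal control problem (OCP) of Sinigaglia, Manzoni, Braghin and Berman for a planar swarm with diffusion coefficient $\mu$, in its basic form without gradient penalty or external drift. The domain is smooth, or is a rectangle with smooth obstacles. We ask what the optimal velocity field does in the empty region, outside the support of the target density. For every bounded target, with no regularity assumption on the target or its support, we prove that the optimal fields converge there, locally uniformly, as the control weight tends to zero. The limit is $2\mu\nabla\log\rho$, where $\rho|dx|$ is the largest conformal metric of curvature $-1$ on the empty region that satisfies a Neumann condition at the walls. It therefore depends on the target only through its support. The mean time that a robot needs to reach the support converges uniformly to $1/(2\mu\rho^2)$. If the support is smooth and away from the walls, and the target is Lipschitz and positive on it, the fraction of the swarm left outside is the perimeter of the support times $\varepsilon(\log\frac1\varepsilon-\log\log\frac1\varepsilon+O(1))$. Here $\varepsilon=\mu\sqrt{\beta/\alpha}$, and $\alpha,\beta$ are the tracking and control weights.

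**Index Terms**—Density control, cheap control, bilinear control systems, Liouville equation, mean-field models.

## I. Introduction

A large group of simple robots can be deployed without communication by giving all of them the same velocity field. In the mean-field description [1], the density of the group solves an advection-diffusion equation, and the designer chooses the field so that the equilibrium resembles a target $z$. If $z$ is smooth and positive, the field $\mu\nabla\log z$ makes $z$ the exact equilibrium [2]. Many tasks, however, require the swarm to occupy some regions and to vacate the others, and this formula says nothing where $z=0$.

Sinigaglia, Manzoni, Braghin and Berman [3] handle such targets with a static OCP. Its cost adds the squared $L^2$ tracking error of the equilibrium, with weight $\alpha$, to the squared $L^2$ norm of the field, with weight $\beta$. They study existence, optimality conditions and stability, and they compute regularized solutions with $\beta/\alpha=10^{-3}$ for targets built from characteristic functions. In the empty region these fields are known only numerically. It is not evident that they settle down as $\beta\to0$. The target is unreachable, the control energy diverges, the density in that region tends to zero, and the problem is not convex.

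Other work on the control of such densities concerns finite-horizon problems and their optimality conditions [4], [5], faster convergence to equilibrium [6], safety constraints [7], and local feedback [8]. Boundary layers in the cheap control of linear equations are classical [9]. We know of no result that identifies the cheap-control limit of the bilinear problem of [3].

In this paper, we determine that limit outside the support of an arbitrary bounded target. We treat the OCP without gradient penalty or external drift, on a smooth planar domain or a rectangle with smooth obstacles. Theorems 1 and 2 show that the optimal field $\mathbf u$ and the time $\tau$ at which a robot first reaches the support satisfy
$$
\mathbf u\to2\mu\nabla\log\rho,\qquad \mathbb E_x\tau\to\frac1{2\mu\rho(x)^2},
$$
where $\rho$ is the largest solution of the Liouville equation $\Delta\log\rho=\rho^2$ in the empty region with a Neumann condition at the walls. In any component of that region which does not touch a wall, $\rho$ is exactly the density of the Poincaré metric. For a target that is Lipschitz and positive on a smooth support away from the walls, Theorem 3 also gives the mass left outside. Its two leading terms involve the target only through the perimeter of its support.

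Solutions of the Liouville equation that blow up at the boundary have a long history [10]–[15], and we use the barrier and comparison ideas of that literature. The closest singular limit that we know of is for logistic equations with a vanishing coefficient, whose solutions converge to boundary blow-up solutions on a smooth subdomain [16]. Blow-up solutions also occur in stochastic control with state constraints [17], where the singular feedback keeps the process away from the boundary. Here it attracts the process.

Two features of the present problem require further arguments. First, the support may be the essential support of any measurable set. We treat it by averaging barriers, modelled on the conical singularities of hyperbolic metrics [18], over small subsets of positive measure. Second, the limit is selected by the multiplier $\lambda$ of the mass constraint, although $\lambda\to0$. Formally discarding $\lambda$ predicts the field $\mu\nabla\log\rho$, which is wrong by a factor of two. We prove by a level-set argument that $\lambda/\varepsilon\to\infty$ whenever there is an empty region.

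Section II states the OCP and reduces it to a scalar equation. Section III contains the asymptotic analysis. Section IV computes the limit in three test cases, and Section V lists the questions that remain.

## II. The Optimal Control Problem

### A. Functional setting

Each robot follows $d\mathbf X=\mathbf u(\mathbf X)\,dt+\sqrt{2\mu}\,d\mathbf W$ in $\Omega$, with normal reflection at the walls $\partial\Omega$. Here $\mu>0$ is fixed and $\mathbf u\in\mathcal U=H^1(\Omega)^2\cap L^\infty(\Omega)^2$. The equilibrium density $q\in H^1(\Omega)$ solves
$$
\int_\Omega(\mu\nabla q-q\mathbf u)\cdot\nabla h=0\quad\forall h\in H^1(\Omega),\qquad\int_\Omega q=1. \tag{1}
$$
On a bounded connected Lipschitz domain, (1) has exactly one solution for each bounded $\mathbf u$, and this solution is positive a.e. [19]. The static OCP of [3] is
$$
J=\frac\alpha2\int_\Omega(q-z)^2+\frac\beta2\int_\Omega|\mathbf u|^2\ \longrightarrow\ \min_{q,\mathbf u}\qquad\text{subject to (1)}. \tag{2}
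$$
We make the following assumptions throughout.

**(H1)** $\Omega\subset\mathbb R^2$ is bounded, open and connected. Either its boundary is $C^\infty$, or it is a rectangle with finitely many disjoint smooth closed obstacles removed from its interior.

**(H2)** $z\in L^\infty(\Omega)$, $z\ge0$ and $\int_\Omega z=1$. The essential support $K\subset\overline\Omega$ of $z$ is not all of $\overline\Omega$.

Thus $y\in K$ exactly when $\{z>0\}$ has positive measure in every disc $B(y,s)$. We set
$$
D=\overline\Omega\setminus K,\qquad d(x)=\operatorname{dist}(x,K),\qquad\varepsilon=\mu\sqrt{\beta/\alpha}.
$$
The empty region $D$ is relatively open in $\overline\Omega$, so its compact subsets may touch the walls. The outer normal is $\mathbf n$. The letters $c,C$ denote positive constants independent of $\varepsilon$. We use the standard local and global $W^{2,p}$ and Schauder estimates for the Neumann Laplacian. At the sides and corners of a rectangle they follow by even reflection.

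Let $G\subset\overline\Omega$ be relatively open and let $f$ be continuous and strictly increasing. We call $v\in C(G)\cap H^1_{\rm loc}(G)$ a *subsolution* of $\Delta v=f(v)$ in $G$ if
$$
\int_\Omega\big(\nabla v\cdot\nabla h+f(v)h\big)\le0
$$
for every nonnegative $h\in H^1(\Omega)$ with compact support in $G$. For smooth $v$, this means $\Delta v\ge f(v)$ together with $\partial_{\mathbf n}v\le0$ on the walls. Supersolutions satisfy the opposite inequalities. Testing with $(v_1-v_2)_+$ gives the comparison principle:

**(CP)** If $v_1$ is a subsolution, $v_2$ is a supersolution and $\{v_1\ge v_2\}$ is a compact subset of $G$, then $v_1\le v_2$.

Our barriers use a distance adapted to the walls. By (H1), $\Omega$ satisfies a uniform exterior disc condition. Hence there is $\kappa$ such that $(x-p)\cdot\mathbf n(x)\ge-\kappa|x-p|^2$ for all $p\in\overline\Omega$ and all $x\in\partial\Omega$ other than corners. Fix a nonnegative $\chi\in C^\infty(\overline\Omega)$ with $\partial_{\mathbf n}\chi\ge\kappa$, and let $r_p(x)=|x-p|e^{\chi(x)}$. For $x\ne p$ we have
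$$
|x-p|\le r_p\le C|x-p|,\qquad\Delta\log r_p=\Delta\chi,\qquad\partial_{\mathbf n}r_p\ge0\ \text{ on }\partial\Omega. \tag{3}
$$

### B. Optimality conditions

Because the control cost is not weighted by the density, the optimality system collapses to one equation. This preliminary step rests on a logarithmic estimate of a type familiar from noncoercive elliptic problems [20].

**Proposition 1 (Reduction to a scalar equation).** *Problem (2) has an optimal pair. For every optimal pair, $\phi=\log q$ belongs to $W^{2,p}(\Omega)$ for all $p<\infty$, the control is $\mathbf u=\mu\nabla\phi$, and there is a constant $\lambda$ such that*
$$
\varepsilon^2\Delta\phi=q\,(q-z+\lambda)\ \text{ in }\Omega,\qquad\partial_{\mathbf n}\phi=0\ \text{ on }\partial\Omega. \tag{4}
$$
*Moreover, $q\le\|z\|_\infty$ and*
$$
\lambda=\frac{\varepsilon^2}{|\Omega|}\int_\Omega\frac{|\nabla\phi|^2}{q}>0. \tag{5}
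$$
*As $\varepsilon\to0$, we have $q\to z$ in $L^2(\Omega)$ and $\lambda\to0$.*

*Proof.* Let $(q,\mathbf u)$ satisfy (1), and let $\phi_t=\log(q+t)$ for $0<t<1$. The test function $1/(q+t)$ gives
$$
\mu\int_\Omega|\nabla\phi_t|^2=\int_\Omega\frac q{q+t}\,\mathbf u\cdot\nabla\phi_t ,
$$
so $\mu\|\nabla\phi_t\|_2\le\|\mathbf u\|_2$. The functions $\phi_t$ are uniformly bounded on a fixed set of positive measure, and hence bounded in $H^1$ by the Poincaré inequality. Letting $t\to0$, we obtain $\phi=\log q\in H^1$ and $\mu\int|\nabla\phi|^2=\int\mathbf u\cdot\nabla\phi$. Consequently
$$
J=\alpha F_\varepsilon(\phi)+\frac\beta2\int_\Omega|\mathbf u-\mu\nabla\phi|^2,\qquad F_\varepsilon(\phi)=\frac12\int_\Omega(e^\phi-z)^2+\frac{\varepsilon^2}2\int_\Omega|\nabla\phi|^2. \tag{6}
$$

We minimize $F_\varepsilon$ over $\phi\in H^1$ with $\int e^\phi=1$. In two dimensions, Trudinger's inequality [21] implies that $\phi\mapsto e^\phi$ turns weak convergence in $H^1$ into strong convergence in every $L^p$, $p<\infty$. The mean $\bar\phi$ is determined by $\bar\phi=-\log\int e^{\phi-\bar\phi}$. The direct method therefore gives a minimizer, and the multiplier rule gives (4) in weak form.

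The right side of (4) lies in every $L^p$, so $\phi\in W^{2,p}$. Thus $\mu\nabla\phi\in\mathcal U$, and its state is $e^\phi$. By (6), the optimal pairs are exactly those obtained from minimizers of $F_\varepsilon$ in this way.

Testing (4) with $1/q$ and using $\int q=\int z$ gives the equality in (5). If $\lambda=0$, then $q$ is constant and (4) gives $z=q$, contrary to (H2). Testing with $(\phi-\log\|z\|_\infty)_+$ gives $q\le\|z\|_\infty$. Since $z$ is an $L^2$ limit of smooth positive probability densities, $\min F_\varepsilon\to0$, and so $q\to z$ in $L^2$. Finally, integrating (4) gives $\lambda=\int q(z-q)\to0$. ∎

The multipliers of [3] are $\lambda_m=\alpha\lambda$ and, up to an additive constant, $\lambda_q=\beta\mu/q$. From now on, $(q,\mathbf u)$ denotes an arbitrary choice of optimal pair for each $\varepsilon$. We do not assume uniqueness.

## III. Asymptotic Analysis of the OCP

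In $D$, the right side of (4) is $q^2+\lambda q$. We do not yet know which term dominates, so we use a scaling that accommodates both:
$$
\Lambda=\max(\lambda,\varepsilon),\qquad v=\log\frac{\Lambda q}{\varepsilon^2},\qquad a=\frac\lambda\Lambda,\qquad b=\frac{\varepsilon^2}{\Lambda^2}.
$$
Then $a,b>0$, $\max(a,b)=1$ and $e^v\ge q/\varepsilon$. Equations (4) and (5) become
$$
\Delta v=ae^v+be^{2v}-\frac z\Lambda e^v,\qquad\partial_{\mathbf n}v=0, \tag{7}
$$
$$
\int_\Omega|\nabla v|^2e^{-v}=a|\Omega|\le|\Omega|. \tag{8}
$$

### A. A priori estimates

The upper bound in the next proposition is the Keller–Osserman estimate [12], [13], adapted to the walls.

**Proposition 2 (Uniform bounds).** *Every subsolution $w$ of $\Delta w=e^w$ in $D$ satisfies $e^w\le C/d^2$. There is $C_0>0$ such that, for small $\varepsilon$,*
$$
v\ge-C_0\ \text{ on }\overline\Omega,\qquad e^v\le C/d^2\ \text{ on }D. \tag{9}
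$$

*Proof.* Fix $y\in D$ and $0<R<d(y)$. The set $G=\{r_y<R\}$ has compact closure in $D$. On $G$ we have $|\nabla(r_y^2)|\le CR$ and $|\Delta(r_y^2)|\le C$. Hence the function
$$
U=\log(MR^2)-2\log(R^2-r_y^2)
$$
satisfies $\Delta U\le CR^2(R^2-r_y^2)^{-2}\le e^U$ for a constant $M$ that depends only on $\Omega$. By (3), $\partial_{\mathbf n}U\ge0$, and $U\to\infty$ as $r_y\to R$. Thus (CP) gives $e^{w(y)}\le M/R^2$. We let $R\to d(y)$.

For the lower bound, let $\theta=e^{-v/2}$. By (8), $\|\nabla\theta\|_2\le C$. Since $\theta^2\le\varepsilon/q$ and $q\to z$ in $L^2$, we have $\theta\le1$ on a set of measure at least $c$. The Poincaré inequality bounds $\theta$ in $L^2$, and therefore also $v_-=\max(-v,0)\le2\theta$.

Let $\zeta$ solve $-\Delta\zeta+\zeta=2+v_-$ with $\partial_{\mathbf n}\zeta=0$. Then $0\le\zeta\le C_0$, because $H^2\subset L^\infty$. Where $v+\zeta<0$, we have $v<0$, so (7) gives $\Delta v\le2$ and
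$$
-\Delta(v+\zeta)+(v+\zeta)\ge0.
$$
Testing with $(v+\zeta)_-$ yields $v\ge-\zeta\ge-C_0$.

It follows that $\Delta v\ge e^{v-C_0}$ in $D$. The first assertion, applied to $v-C_0$, completes the proof. ∎

Next we show that every point of the support forces logarithmic growth of $v$, with a constant that does not depend on how thin the target is near that point. A subscript $k$ refers to a sequence $\varepsilon_k\to0$.

**Proposition 3 (Growth near the support).** *Suppose that $q_k\to z$ a.e. Let $\gamma=1/2$ or, if $b_k\to0$, let $\gamma$ be any number in $[1,2)$. There is $C_\gamma$ such that, for every $y\in K$ and $s>0$,*
$$
v_k(x)\ge-\gamma\log(|x-y|+s)-C_\gamma\qquad\text{for all }x\in\overline\Omega\text{ and }k\ge k_0(y,s). \tag{10}
$$

*Proof.* If $\gamma=1/2$, set $\eta=1$ and $f(t)=e^t+e^{2t}$. Otherwise, set $\eta=2-\gamma$ and $f(t)=2e^t$. For $p\in\overline\Omega$, define
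$$
W_p=-\gamma\log r_p+r_p^\eta-M.
$$
By (3), away from $p$,
$$
\Delta W_p=(\eta r_p^\eta-\gamma)\Delta\chi+\eta^2r_p^\eta\,|\nabla\log r_p|^2.
$$
Also, $|\nabla\log r_p|\ge1/(2r_p)$ when $|x-p|$ is small. We can therefore fix $R>0$, independent of $p$, such that for $0<|x-p|\le2R$,
$$
r_p\le1,\qquad\eta r_p^\eta\le\gamma,\qquad\Delta W_p\ge\frac{\eta^2}8r_p^{\eta-2}.
$$
In this range, (3) gives $\partial_{\mathbf n}W_p\le0$ on the walls. For $M\ge1$, both choices of $f$ satisfy $f(W_p)\le2e^{1-M}r_p^{\eta-2}$. We fix $M$, independent of $p$, so large that $\Delta W_p\ge f(W_p)$ in this range and $W_p<-C_0$ for $R/2\le|x-p|\le2R$.

It suffices to consider $s<R/2$. The set $\{z>0\}\cap B(y,s)$ has positive measure, and $v_k\ge\log(q_k/\varepsilon_k)\to\infty$ a.e. on it. By Egorov's theorem, there is a compact set $E\subset\Omega\cap B(y,s)$ of positive measure on which $v_k\to\infty$ uniformly. Let
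$$
W(x)=\frac1{|E|}\int_EW_p(x)\,dp.
$$
The logarithmic singularity is integrable, so $W$ is bounded and continuous on $\overline\Omega$. It is smooth outside $E$. Since $f$ is convex, Jensen's inequality shows that $W$ is a subsolution of $\Delta W=f(W)$ in
$$
G=\big(\overline\Omega\cap B(y,R)\big)\setminus E.
$$

For large $k$ we have $f(W)\ge e^W+b_ke^{2W}$. In the first case this follows from $b_k\le1$. In the second it holds because $b_k\to0$ and $W$ is bounded. Hence $W$ is a subsolution in $G$ of $\Delta w=e^w+b_ke^{2w}$. By (7) and $z\ge0$, the function $v_k$ is a supersolution of the same equation.

For large $k$ we have $W<v_k$ on $E$. We also have $W<-C_0\le v_k$ where $|x-y|=R$. Thus (CP) gives $v_k\ge W$ on $\overline\Omega\cap B(y,R)$. By (3), $W\ge-\gamma\log(|x-y|+s)-C$, with $C$ independent of $y$, $s$ and $E$. For $|x-y|\ge R$, (10) follows from (9) after enlarging $C_\gamma$. ∎

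By (9) and elliptic estimates, every sequence $\varepsilon_k\to0$ has a subsequence along which $q_k\to z$ a.e., $a_k\to a_0$, $b_k\to b_0$, and $v_k\to v_0$ with all derivatives on compact subsets of $D$. We apply (10) with $y$ a point of $K$ nearest to $x$, and let first $k\to\infty$ and then $s\to0$. For each $\gamma$ allowed in Proposition 3, the limit satisfies
$$
\Delta v_0=a_0e^{v_0}+b_0e^{2v_0},\qquad\partial_{\mathbf n}v_0=0,\qquad v_0\ge\gamma\log\frac1d-C_\gamma\qquad\text{in }D. \tag{11}
$$
We now show that (8) rules out the term $b_0e^{2v_0}$.

**Proposition 4 (Dominance of the mass multiplier).** *As $\varepsilon\to0$, $\lambda/\varepsilon\to\infty$.*

*Proof.* Otherwise there is a limit (11) with $b_0>0$ and $\gamma=1/2$. The sublevel sets of $v_0$ are compact in $D$. For integers $j$, let
$$
S_j=\{j<v_0<j+1\},\qquad I_j=\int_{S_j}|\nabla v_0|^2,\qquad h_j=\min\{1,(j+1-v_0)_+\}.
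$$
Extended by zero on $K$, the function $h_j$ belongs to $H^1(\Omega)$ and has compact support in $D$. Testing (11) with it gives
$$
I_j=\int_D(a_0e^{v_0}+b_0e^{2v_0})h_j\ge b_0e^{2j-2}|S_{j-1}|.
$$
For large $j$, the function $h_{j-1}$ equals $1$ on a fixed disc in $D$. It vanishes on $K$, which has positive measure. The $L^1$ Poincaré inequality and the Cauchy–Schwarz inequality give, with $c$ independent of $j$,
$$
c\le\Big(\int_\Omega|\nabla h_{j-1}|\Big)^2\le I_{j-1}|S_{j-1}|.
$$
Combining the two estimates, we find
$$
(e^{-j}I_j)\,(e^{-(j-1)}I_{j-1})\ge cb_0/e\qquad\text{for all large }j.
$$
On the other hand, (8) and Fatou's lemma give $\sum_je^{-j-1}I_j\le|\Omega|$, so $e^{-j}I_j\to0$. This is a contradiction. ∎

For small $\varepsilon$ we therefore have $\Lambda=\lambda$. Writing $\delta=\varepsilon/\lambda$, we obtain
$$
\delta\to0,\qquad q=\varepsilon\delta e^v,\qquad\Delta v=e^v+\delta^2e^{2v}\ \text{ in }D. \tag{12}
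$$

### B. The limit control

A metric $\rho|dx|$ has curvature $-1$ exactly when $\Delta\log\rho=\rho^2$. By Ahlfors' lemma [11], the density $\rho_G$ of the Poincaré metric of a bounded plane domain $G$ is the largest positive solution of this equation in $G$.

**Theorem 1 (Hyperbolic limit of the optimal controls).** *Assume (H1) and (H2).*

*(i) There is exactly one positive $\rho\in C^\infty(D)$ such that*
$$
\Delta\log\rho=\rho^2\ \text{ in }D,\qquad\partial_{\mathbf n}\rho=0\ \text{ on }D\cap\partial\Omega,\qquad\frac{\log\rho}{\log(1/d)}\to1\ \text{ as }d\to0. \tag{13}
$$
*It is the largest solution of the first two conditions. On every component $G$ of $D$ that does not meet $\partial\Omega$, it equals $\rho_G$.*

*(ii) As $\varepsilon\to0$, for any choice of optimal pairs,*
$$
\frac\lambda{\varepsilon^2}\,q\to2\rho^2,\qquad\mathbf u\to2\mu\nabla\log\rho,
$$
*uniformly with all derivatives on compact subsets of $D$.*

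*(iii) For every $\varepsilon>0$ we have $q\le2\varepsilon^2\rho^2/\lambda$ in $D$. With the convention $1/\rho=0$ on $K$, we have $\varepsilon^2/(\lambda q)\to1/(2\rho^2)$ uniformly on $\overline\Omega$ as $\varepsilon\to0$.*

*Proof.* In terms of $V=\log(2\rho^2)$, problem (13) reads
$$
\Delta V=e^V,\qquad\partial_{\mathbf n}V=0,\qquad V/\log(1/d)\to2. \tag{14}
$$
Let $v_0$ be any subsequential limit as in (11). By Proposition 4, $a_0=1$ and $b_0=0$, so (11) holds for every $\gamma\in[1,2)$. By (9), $v_0\le2\log(1/d)+C$. Thus $v_0$ solves (14), which proves existence.

Now let $V$ be any solution of (14), and let $w$ be any subsolution of $\Delta w=e^w$ in $D$. The function $V$ attains its minimum. For $t>0$, set
$$
V_t=V+t\,(V-\min V)+\log(1+t).
$$
Then $\Delta V_t=(1+t)e^V\le e^{V_t}$ and $\partial_{\mathbf n}V_t=0$. Proposition 2 and (14) show that $w-V_t\to-\infty$ as $d\to0$. By (CP), $w\le V_t$, and letting $t\to0$ gives
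$$
w\le V. \tag{15}
$$
This proves maximality and uniqueness.

Let $G$ be a component of $D$ that does not meet the walls. Ahlfors' lemma gives $\rho\le\rho_G$ in $G$. Replacing $\rho$ by $\rho_G$ on $G$ produces another solution of the first two conditions in (13), so $\rho_G\le\rho$. This proves (i).

All subsequential limits of $v$ equal $V$, so the whole family converges. Since $\mathbf u=\mu\nabla v$, (ii) follows.

For every $\varepsilon$, equation (4) shows that $\log(\lambda q/\varepsilon^2)$ is a subsolution of $\Delta w=e^w$ in $D$. Hence (15) gives the inequality in (iii). To prove the uniform convergence, it suffices to consider sequences with $q_k\to z$ a.e. Given $s>0$, cover $K$ by finitely many discs of radius $s$ with centers in $K$. By (10), $e^{-v_k}\le C\sqrt s$ on $\{d\le s\}$ for large $k$. By (11), $e^{-V}$ obeys the same bound. On $\{d\ge s\}$ the convergence is uniform by (ii), and $s$ is arbitrary. ∎

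### C. Arrival time of a robot

The limit also describes the motion of a single robot. Let $\tau=\inf\{t\ge0:\mathbf X(t)\in K\}$ for a robot that starts at $x$ and follows the optimal field.

**Theorem 2 (Mean arrival time).** *Assume (H1) and (H2). For every $\varepsilon>0$ and $x\in\overline\Omega$, we have $\mathbb E_x\tau\le\varepsilon^2/(\mu\lambda q(x))$. As $\varepsilon\to0$,*
$$
\mathbb E_x\tau\to T_0(x):=\frac1{2\mu\rho(x)^2}\qquad\text{uniformly on }\overline\Omega.
$$

*Proof.* Let $T=\varepsilon^2/(\mu\lambda q)$. This function is smooth in $D$ and satisfies $\partial_{\mathbf n}T=0$. Since $\nabla T=-T\nabla\phi$ and $\mathbf u=\mu\nabla\phi$, equation (4) gives
$$
\mu\Delta T+\mathbf u\cdot\nabla T=-\mu T\Delta\phi=-1-q/\lambda\qquad\text{in }D.
$$
Let $0<s<d(x)$, and let $\tau_s$ be the first time at which $d(\mathbf X)\le s$. In Itô's formula the reflection term vanishes, so
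$$
T(x)=\mathbb E_xT(\mathbf X(t\wedge\tau_s))+\mathbb E_x\int_0^{t\wedge\tau_s}\Big(1+\frac{q(\mathbf X(t'))}\lambda\Big)dt'. \tag{16}
$$
Letting $t\to\infty$ gives $\mathbb E_x\tau_s\le T(x)$. Paths are continuous, so $\tau_s\uparrow\tau$ as $s\to0$. This proves the upper bound, which is trivial for $x\in K$.

For small $\varepsilon$, (9) and (12) give $q/\lambda=\delta^2e^v\le C\delta^2/s^2$ on $\{d\ge s\}$. Hence (16) also yields
$$
\mathbb E_x\tau\ge\frac{T(x)-\max_{\{d\le s\}}T}{1+C\delta^2/s^2}.
$$
This inequality holds trivially when $d(x)\le s$. By Theorem 1(iii), $T\to T_0$ uniformly, and $T_0$ is continuous and vanishes on $K$. We let $\varepsilon\to0$ and then $s\to0$. ∎

The limit control can thus be written as $-\mu\nabla\log T_0$: each robot descends the logarithm of its own expected arrival time. The function $T$ in the proof is the normalized adjoint state $\lambda_q/\lambda_m$ of [3].

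**Remark 1 (Stationary points).** The proofs of Theorems 1 and 2 use only equation (4), its consequences in Proposition 1, and the convergence $q\to z$ in $L^2$. The theorems therefore hold for any family of solutions of (4), with $\mathbf u=\mu\nabla\phi$, whose tracking error tends to zero. Global optimality is not needed.

### D. Sharp asymptotics for regular targets

Theorem 1 determines the shape of the density in $D$. We now compute its amplitude $\varepsilon^2/\lambda$ under a further assumption.

**(H3)** $K=\overline A\subset\Omega$, where $A$ is an open set, not necessarily connected, with smooth boundary $\Gamma$. The target is Lipschitz and strictly positive on $\overline A$.

We write $|\Gamma|$ for the length of $\Gamma$, and $\nu$ for its normal pointing out of $A$. Fix $t_0\le1/2$ so small that the collar $N=\{x\notin A:d(x)\le t_0\}$ is a one-sided tubular neighborhood of $\Gamma$ contained in $\Omega$. We also require $|\Delta d|\le\kappa_1$ on $N$, with $8\kappa_1t_0\le1$. Define
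$$
\Theta(t)=\tfrac12t^2+\delta t,\qquad g(t)=-\log\Theta(t),\qquad t>0.
$$
Since $(\Theta')^2=2\Theta+\delta^2$, the function $g$ solves the one-dimensional version of (12):
$$
g''=e^g+\delta^2e^{2g},\qquad-2/t\le g'<0. \tag{17}
$$
Define $s_\pm>0$ by $g(s_+)=\max_\Gamma v$ and $g(s_-)=\min_\Gamma v$. By Theorem 1(iii), $s_\pm\to0$.

**Proposition 5 (Barriers in the collar).** *Assume (H1)–(H3). There is $M$ such that, for small $\varepsilon$, we have $U_-\le v\le U_+$ on $N$, where*
$$
U_\pm=g(d+s_\pm)\pm M\big(\sqrt{d+s_\pm}-\sqrt{s_\pm}\big).
$$

*Proof.* We may assume $s_\pm\le t_0/2$. Then $t=d+s_\pm$ satisfies $t\le1$ and $4\kappa_1t\le1$. Therefore
$$
\Delta\sqrt t=-\tfrac14t^{-3/2}+\tfrac12t^{-1/2}\Delta d\le-\tfrac18t^{-3/2},\qquad|\Delta(g(t))-g''(t)|\le2\kappa_1/t.
$$
For $M\ge16\kappa_1$, these bounds and (17) show that $U_+$ is a supersolution and $U_-$ is a subsolution of the equation in (12). The required inequalities hold on $\Gamma$ by the choice of $s_\pm$. On $\{d=t_0\}$, both $v$ and $g(t_0+s_\pm)$ are bounded uniformly in $\varepsilon$, while $\sqrt{t_0+s_\pm}-\sqrt{s_\pm}\ge\sqrt{t_0}/2$. The inequalities therefore hold there for a large fixed $M$. The comparison principle in the collar concludes the proof. ∎

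**Proposition 6 (No depletion on the target).** *Assume (H1)–(H3). For small $\varepsilon$, we have $q\ge c$ on $\overline A$ and $c\varepsilon\le s_\pm\le C\varepsilon$.*

*Proof.* Let $z_0=\min_{\overline A}z$ and $m=\min_{\overline A}q=q(x_0)$. Suppose that $m\to0$ along a sequence. We derive incompatible bounds for the slope of $\phi$ at $x_0$ from the two sides of $\Gamma$.

Set $\ell=\varepsilon/\sqrt m$. By (9), $\ell^2=\lambda e^{-v(x_0)}\to0$. For small $\varepsilon$, at the points of $A$ where $\phi\le\log m+1$, equation (4) gives
$$
\Delta\phi\le-\frac{z_0}{2\ell^2}. \tag{18}
$$
In particular, $\phi\in C^2(A)$ cannot attain its minimum in $A$, so $x_0\in\Gamma$.

Let $B=B(x_1,\ell)\subset A$ be tangent to $\Gamma$ at $x_0$. With $c_1=\min(1,z_0/8)$, set
$$
\zeta=\log m+c_1\big(1-|x-x_1|^2/\ell^2\big).
$$
We have $\phi\ge\zeta$ on $\partial B$. By (18), $\phi-\zeta$ is superharmonic on $B\cap\{\phi<\zeta\}$, so this set is empty. Since $\phi(x_0)=\zeta(x_0)$,
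$$
\partial_\nu\phi(x_0)\le-2c_1\sqrt m/\varepsilon.
$$

On the other side of $\Gamma$ we have $v\ge U_-$, with equality at $x_0$. As $\phi$ is $C^1$ across $\Gamma$, it follows for small $\varepsilon$ that
$$
\partial_\nu\phi(x_0)\ge-\frac2{s_-}-\frac M{2\sqrt{s_-}}\ge-\frac3{s_-}.
$$
One of the two terms of $\Theta(s_-)=\varepsilon^2/(\lambda m)$ is at least half of their sum. Hence $1/s_-\le(\sqrt{\lambda m}+2m)/\varepsilon$. The two slope bounds now give $2c_1\le3\sqrt\lambda+6\sqrt m\to0$, a contradiction.

Thus $c\le q\le\|z\|_\infty$ on $\overline A$, and (12) gives $c\varepsilon\delta\le\Theta(s_\pm)\le C\varepsilon\delta$. The upper bound implies $s_\pm\le C\varepsilon$. Since $\varepsilon/\delta=\lambda\to0$, we then have $\Theta(s_\pm)\le2\delta s_\pm$, and the lower bound gives $s_\pm\ge c\varepsilon$. ∎

**Theorem 3 (Perimeter law).** *Assume (H1)–(H3), and let $L=\log(1/\varepsilon)$. As $\varepsilon\to0$, the following hold for any choice of optimal pairs.*

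*(i) The mass outside the target and the multiplier satisfy*
$$
\int_Dq=|\Gamma|\,\varepsilon\,\big(L-\log L+O(1)\big),\qquad\lambda=\frac{|\Gamma|}{|A|}\,\varepsilon\,\big(L-\log L+O(1)\big).
$$

*(ii) On compact subsets of $D$, $\;Lq/\varepsilon\to2|A|\rho^2/|\Gamma|$ uniformly. For $\varepsilon\le d\le t_0$,*
$$
q=\frac{2\varepsilon\delta}{d\,(d+2\delta)}\Big(1+O\big(\sqrt d+\varepsilon/d\big)\Big). \tag{19}
$$

*(iii) Inside the target, $\mathbf u\to\mu\nabla\log z$ in $L^2_{\rm loc}(A)^2$.*

*Proof.* We compute the mass outside the target in two ways.

*Mass in the collar.* Proposition 5 and (12) give
$$
\frac{\varepsilon\delta\,e^{-M\sqrt d}}{\Theta(d+s_-)}\le q\le\frac{\varepsilon\delta\,e^{M\sqrt d}}{\Theta(d+s_+)}\qquad\text{on }N. \tag{20}
$$
Since $1\le\Theta(d+s)/\Theta(d)\le(1+s/d)^2$, this proves (19). Moreover,
$$
\frac\delta{\Theta(t)}=\frac1t-\frac1{t+2\delta}.
$$
By Proposition 6 and $\delta/\varepsilon=1/\lambda\to\infty$,
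$$
\int_0^{t_0}\frac{\delta\,dt}{\Theta(t+s_\pm)}=\log\frac{s_\pm+2\delta}{s_\pm}+O(1)=\log\frac1\lambda+O(1),\qquad\int_0^{t_0}\frac{\delta\sqrt t\,dt}{\Theta(t+s_\pm)}\le C.
$$
The curve $\{d=t\}$ has length $|\Gamma|+O(t)$. By (9), the region $\{d>t_0\}$ carries mass $O(\varepsilon\delta)$. The coarea formula and (20) therefore give
$$
\int_Dq=\varepsilon|\Gamma|\log\frac1\lambda+O(\varepsilon). \tag{21}
$$

*Mass missing from the target.* Let $\tilde z$ be a positive Lipschitz extension of $z|_{\overline A}$ to $\overline\Omega$. Consider the probability density $\tilde q=c_\varepsilon\tilde z\,\varepsilon/(\varepsilon+d)$, whose normalizing constant is $c_\varepsilon=1+O(\varepsilon L)$. Since $\int_D(\varepsilon+d)^{-2}\le C/\varepsilon$, we have $F_\varepsilon(\log\tilde q)\le C\varepsilon$. By optimality,
$$
\varepsilon^2\int_\Omega|\nabla\phi|^2\le C\varepsilon. \tag{22}
$$
On discs of radius $\varepsilon$ centered on $\Gamma$, Propositions 1 and 6 and (20) give $|\phi|\le C$, and (4) gives $|\Delta\phi|\le C/\varepsilon^2$. The interior gradient estimate yields $|\nabla\phi|\le C/\varepsilon$ on $\Gamma$. Dividing (4) by $q$ and integrating over $A$, where $q\ge c$, we obtain
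$$
\int_A(q-z+\lambda)=\varepsilon^2\int_\Gamma\frac{\partial_\nu\phi}q+\varepsilon^2\int_A\frac{|\nabla\phi|^2}q=O(\varepsilon).
$$
Both $q$ and $z$ have total mass one, so
$$
\int_Dq=\lambda|A|+O(\varepsilon). \tag{23}
$$

*Balance.* By (21) and (23), the ratio $\xi=\lambda/\varepsilon$ satisfies
$$
|A|\,\xi=|\Gamma|\,(L-\log\xi)+O(1).
$$
Since $\xi\to\infty$, we get $\xi/L\to|\Gamma|/|A|$, and then $\log\xi=\log L+O(1)$. This proves (i). The first assertion of (ii) now follows from Theorem 1(ii).

*Control inside the target.* For small $\varepsilon$, let $\omega=\phi-\log(z-\lambda)$ in $A$. Both $q$ and $z-\lambda$ are bounded below there by a positive constant. Hence $\omega\to0$ in $L^2(A)$ and $q(q-z+\lambda)\omega\ge c\omega^2$. Testing (4) with $\psi^2\omega$, where $\psi\in C_c^\infty(A)$, and using Young's inequality, we find
$$
\varepsilon^2\int\psi^2\nabla\phi\cdot\nabla\omega+c\int\psi^2\omega^2\le c\int\psi^2\omega^2+C\varepsilon^4\int|\nabla\phi|^2.
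$$
By (22),
$$
\int\psi^2|\nabla\omega|^2\le C\varepsilon-\int\psi^2\,\nabla\log(z-\lambda)\cdot\nabla\omega.
$$
Thus $\psi\nabla\omega$ is bounded in $L^2$, and it converges weakly to zero because $\omega\to0$. Since $\nabla\log(z-\lambda)\to\nabla\log z$ in $L^\infty(A)^2$, the right side tends to zero. This proves (iii). ∎

**Remark 2 (Two scales).** By (19), $q\approx\varepsilon/d$ for $\varepsilon\ll d\ll\delta$, and $q\approx2\varepsilon\delta/d^2$ for $\delta\ll d\ll1$. The hyperbolic regime is the second one. It begins at the distance $\delta\sim|A|/(|\Gamma|L)$, which shrinks only logarithmically with the control weight.

## IV. Explicit Test Cases

By the uniqueness in Theorem 1, the limit control $\mathbf u_0=2\mu\nabla\log\rho$ can be found by exhibiting a solution of (13). In each case below, the formulas for $\mathbf u_0$ and $T_0$ hold for every bounded target with the stated support.

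In test case 1, the target surrounds a simply connected component $G$ of $D$ that does not meet the walls. Then $\rho=2/R_G$, where $R_G(x)$ is the conformal radius of $G$ at $x$ [14]. Hence
$$
\mathbf u_0=-2\mu\nabla\log R_G,\qquad T_0=\frac{R_G^2}{8\mu}.
$$
The Schwarz lemma and Koebe's theorem give $d\le R_G\le4d$. Therefore $d^2/(8\mu)\le T_0\le2d^2/\mu$, whatever the shape of $G$. For the disc $G=B(0,R)$,
$$
\mathbf u_0=\frac{4\mu\,x}{R^2-|x|^2},\qquad T_0=\frac{(R^2-|x|^2)^2}{8\mu R^2}.
$$
From the center, the limiting mean arrival time is exactly half of the uncontrolled value $R^2/(4\mu)$.

In test case 2, $\Omega=(-1,1)^2$, and two target regions are separated by the corridor $D=\{x\in\overline\Omega:|x_1|<h\}$, where $0<h<1$. The solution of (13) is $\rho=\frac\pi{2h}\sec\frac{\pi x_1}{2h}$, so
$$
\mathbf u_0=\frac{\pi\mu}h\tan\Big(\frac{\pi x_1}{2h}\Big)\mathbf e_1,\qquad T_0=\frac{2h^2}{\pi^2\mu}\cos^2\frac{\pi x_1}{2h}.
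$$

In test case 3, $\Omega=B(0,1)$ and $K=\overline{B(0,r_0)}$, where $0<r_0<1$. Let $\ell=\log(1/r_0)$, and let $\sigma$ be the unique root of $\sigma\cot(\sigma\ell)=-1$ in $(\frac\pi{2\ell},\frac\pi\ell)$. With $r=|x|$,
$$
\rho=\frac\sigma{r\sin(\sigma\log(r/r_0))},\qquad\mathbf u_0=-\frac{2\mu}r\Big(1+\sigma\cot\big(\sigma\log(r/r_0)\big)\Big)\mathbf e_r.
$$
The equation for $\sigma$ is the Neumann condition at $r=1$. If $z$ is Lipschitz and positive on $K$, the fraction of the swarm outside $K$ is $2\pi r_0\,\varepsilon\,(L-\log L+O(1))$.

## V. Conclusions

We have identified the cheap-control limit of the static OCP of [3] outside the support of an arbitrary bounded target. The limit field is determined by a metric of curvature $-1$ on the empty region, and the same metric gives the limiting mean arrival time of the robots. For targets that are Lipschitz and positive on a smooth interior support, the mass left outside obeys a perimeter law of order $\sqrt\beta\log(1/\beta)$.

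The proofs rely on the identity (6). A penalty on $\nabla\mathbf u$ or an external drift changes that identity, and our theorems do not cover these variants, although both appear in the simulations of [3]. It remains open how small the gradient penalty must be for the hyperbolic limit to persist. It also remains open what replaces the perimeter law when the support has a fractal boundary, in which case Theorems 1 and 2 still apply.
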